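\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Px}{\mathbb{P}^{\mathbf{x}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\large\bf Exponentially Slow Mixing along the Path of Contrastive Divergence}\\
{\large\bf in Fully-visible Boltzmann Machines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
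The convergence theorem of Jiang, Wu and Wong for contrastive divergence (CD) with annealed learning rate needs the sampler to mix uniformly over the parameter space. It also conditions on the event that the iterates come near the boundary of that space only finitely often. We show that these two requirements conflict. Train a fully-visible Boltzmann Machine with $p$ spins $\pm1$ from $\theta_0=0$, with small learning rate, on any sample whose means $\mu_i$ stay away from $\pm1$ and whose covariance has norm $o(p)$. For every number $m\le\infty$ of Gibbs transitions, CD-$m$ passes through models with relaxation time at least $\exp(\sum_i D(\mu_i)-o(p))$, where $D(y)\ge y^4/12$ is explicit. This happens even when the initial and the true model are both product measures. For i.i.d.\ spins the exponent is exact, and it determines the least $m$ to which the annealed theorem applies with a non-negligible conditioning event. When the event is negligible, that theorem can be false. On its authors' own $2\times2$ example, for every $m$ and every admissible schedule, there is an open set of starting points from which the conditional error stays bounded away from zero.

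\section{Introduction}
A fully-visible Boltzmann Machine on $x\in\{\pm1\}^p$ is the exponential family
\[
p_\theta(x)=e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad \theta\cdot\phi(x)=h\cdot x+\tfrac12x^TJx,
\]
where $J$ is symmetric with zero diagonal and $\phi(x)=(x_i;\ x_ix_j,\ i<j)$ has $d=p(p+1)/2$ coordinates. We write $\theta=(h,J)$, so that $\|\theta\|^2=\|h\|^2+\frac12\|J\|_F^2$. Let $K_\theta$ be the random-scan Gibbs sampler, which picks a uniform site $i$ and redraws $x_i$ with mean $\tanh(h+Jx)_i$. Given data $\mathbf{x}=(x^1,\dots,x^n)$, the CD-$m$ algorithm of Hinton \cite{hinton} iterates
\begin{equation}\label{cd}
\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\frac1n\sum_{a=1}^n\big[\phi(x^a)-\phi(X^{(m)}_a)\big],
\end{equation}
where the $X_a^{(m)}\sim K_{\theta_t}^m(x^a,\cdot)$ are drawn afresh and independently. We allow $m=\infty$, meaning exact draws from $p_{\theta_t}$. In that case (\ref{cd}) is stochastic gradient ascent on the log-likelihood.

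Jiang, Wu and Wong \cite{jww} study annealed learning rates, namely
\begin{equation}\label{anneal}
\eta_t>0,\qquad \sum_{s\le t}\eta_s\Big/\sqrt{\log t}\to\infty,\qquad \sum_t\eta_t^2<\infty .
\end{equation}
They fix a compact $\Theta$ with the true parameter $\theta^*$ in its interior, and skip the update near the boundary. For statistics bounded by $1$, this \emph{frozen} algorithm uses the step
\begin{equation}\label{freeze}
\tilde\eta_t=\eta_t\,\I(\theta_t\notin\partial\Theta_t),\qquad \partial\Theta_t=\{\theta\in\Theta:\mathrm{dist}(\theta,\partial\Theta)\le2\eta_t\sqrt d\}.
\end{equation}
Let $\cG$ be the event that $\theta_t\in\partial\Theta_t$ for only finitely many $t$. Let $1-\alpha(\theta)$ be the spectral gap of $K_\theta$, and $\alpha=\sup_\Theta\alpha(\theta)$. Let $\lambda$ be the least eigenvalue of $\nabla^2\Lambda$ on $\Theta$, and $L$ the Lipschitz constant on $\Theta$ of $\theta\mapsto\chi^2(p_{\theta^*}\|p_\theta)^{1/2}$. Theorem 2.1 of \cite{jww} states that if
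\begin{equation}\label{large}
\lambda>\sqrt d\,L\alpha^m,
\end{equation}
then for an i.i.d.\ sample from $p_{\theta^*}$ the error $\delta_n=\limsup_t\|\sum_{s\le t}\eta_s\theta_s/\sum_{s\le t}\eta_s-\theta^*\|$ satisfies
\begin{equation}\label{claim}
\lim_{n\to\infty}\PP\big(\delta_n\ge C_mn^{-(1-2\gamma)/3}\,\big|\,\cG\big)=0,\qquad 0<\gamma<1/2 .
\end{equation}

Two related analyses replace freezing by projection onto a convex $\Theta$. Jiang, Wu, Jin and Wong \cite{jwjw} treat a fixed learning rate. Glaser, Huang and Gretton \cite{ghg} reach the parametric rate, up to a logarithm when data are reused. They use geometric mixing only for the sufficient statistics and their products. All three papers give upper bounds and take the mixing rate on $\Theta$ as an input. To see how far such results can go, we ask the following.
\begin{itemize}
\item If the sampler mixes rapidly at $\theta_0$ and at $\theta^*$, can $\Theta$ be chosen so that it contains the path of CD and the sampler mixes rapidly on all of it? If not, how large must $m$ be in (\ref{large})?
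\item If $\Theta$ does not contain the typical path, does conditioning on $\cG$ still give (\ref{claim})?
\end{itemize}

We answer both questions in the negative and find the exact exponential order of the required $m$. The mechanism is as follows. There are about $p^2/2$ couplings and only $p$ fields, so the couplings fit the data mean $\mu$ while the fields are still almost zero. Couplings cannot distinguish $\mu$ from $-\mu$. The model therefore acquires a spurious mode near $-\mu$, and we show that a barrier of order $p$ separates the two.

Phase transitions during training have been described before. The closest work is that of Bachtis, Biroli, Decelle and Seoane \cite{bbds}, who analyze them in Restricted Boltzmann Machines by methods of statistical physics. In their analytical examples the target is itself multimodal. Tulinski et al.\ \cite{tcmf} observe an overshoot of the leading coupling eigenvalue in persistent CD, caused by a lagging sampler. The poor conditioning of uncentered machines is also well known, and motivates centering \cite{mm,mfw} and data-dependent initial fields \cite{guide}. Here the target may be a product measure and the sampler may be exact. We know of no earlier proof that the path must leave the rapidly mixing region in this situation.

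Section 2 states the results. Sections 3 and 4 show that CD drifts towards a rank-one model with no field, first for product data and then for a general sample. Section 5 turns the drift into an occupation bound, and Section 6 finds the bottleneck. Section 7 proves that the exponent is sharp. Section 8 gives the counterexample to (\ref{claim}).

\section{Main Result}
Let $\nu$, $\mu$ and $\Sigma$ be the empirical law, mean and covariance of the sample, and let $\Px$ denote probability given the sample. Put $I(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$ and
\[
D(y)=\frac y2\artanh y-I(y)=\sum_{j\ge2}\frac{j-1}{2j(2j-1)}\,y^{2j}\ge\frac{y^4}{12},\qquad \cD(\mu)=\sum_{i=1}^pD(\mu_i).
\]
We make three assumptions, with constants $b,\epsilon,\kappa>0$.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\max_i|\mu_i|\le\tanh b$ and $\cD(\mu)\ge\epsilon p$.
\item\label{H2} $1+\|\Sigma\|\le\kappa p$, in operator norm.
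\item\label{H3} $\theta_0=0$ and $0\le\eta_t\le\kappa/p$. The step $\eta_t$ may depend on $\theta_0,\dots,\theta_t$.
\end{enumerate}

The sample need not come from the model. Assumption \ref{H2} says that no direction carries a fixed fraction of the largest possible variance $p$. The Poincar\'e inequality gives $\|\Cov_{\theta}(x)\|\le1/(p(1-\alpha(\theta)))$, so \ref{H2} covers large samples from any machine with relaxation time $o(p^2)$. The order $1/p$ in \ref{H3} is the natural one. For i.i.d.\ biased spins the Fisher information has an eigenvalue of order $p$, and rule (\ref{freeze}) itself forbids steps above $\mathrm{dist}(\theta_t,\partial\Theta)/p$. History-dependent steps are allowed so that the frozen algorithm is included.

Our lower bound holds even if mixing is required only of the individual spins. Define
\[
\alpha_1(\theta)=\inf\big\{a\ge0:\ \Var_\theta(K_\theta^jx_i)\le a^{2j}\text{ for all }i\le p,\ j\ge1\big\}\ \le\ \alpha(\theta),
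\]
and call $\theta$ \emph{slow} if $1-\alpha_1(\theta)\le e^{-\cD(\mu)+\epsilon p}$. The spectral gap at a slow parameter obeys the same bound. We measure training time by
\[
s_t=k\sum_{j<t}\eta_j,\qquad k=\min(m,p).
\]

\begin{theorem}\label{main}
For all $b,\epsilon>0$ there is $T_0\ge1$ such that, for every $T\ge T_0$, some $\kappa=\kappa(b,\epsilon,T)>0$ has the following property. Assume \ref{H1}--\ref{H3} and let $1\le m\le\infty$. With $\Px$-probability at least $1-e^{-n}$, the iterates (\ref{cd}) satisfy $\|\theta_t\|\le2b+3$ whenever $s_t\le T$, and
\[
k\sum_{t:\,s_t\le T}\eta_t\,\I(\theta_t\text{ is not slow})\le T_0 .
\]
\end{theorem}

Thus CD reaches a slow model by time $T_0$, and it spends all but $T_0$ units of the first $T$ at slow models. None of the constants depends on $m$, $n$ or $p$. For the frozen algorithm we obtain a dichotomy.

\begin{corollary}\label{cor}
Take $\kappa=\kappa(b,\epsilon,T_0)$. Suppose the mean $\mu^*$ and covariance of $p_{\theta^*}$ satisfy \ref{H1} and \ref{H2} strictly. Run the frozen algorithm from $0\in\Theta$ on an i.i.d.\ sample from $p_{\theta^*}$, with (\ref{anneal}) and $\eta_t\le\kappa/p$. Then at least one of the following holds.
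\begin{enumerate}[label=(\roman*)]
\item $1-\alpha\le e^{-\cD(\mu^*)+\epsilon p}$, and (\ref{large}) forces $m\ge\frac12e^{\cD(\mu^*)-\epsilon p}$.
\item For every $m$, with probability $1-e^{-\Omega(n)}$, the event $\cG$ fails and $\delta_n\ge\|\theta^*\|-2b-3$.
\end{enumerate}
\end{corollary}

For i.i.d.\ spins, $\theta^*=(b\mathbf1,0)$, the error in (ii) is at least $(1-o(1))\|\theta^*\|$ as $p\to\infty$. So the estimate is essentially no better than the starting point. For this target the exponent cannot be increased, whatever $m$ is.

\begin{theorem}\label{sharp}
Let $\theta^*=(b\mathbf1,0)$ with $b>0$, let $\epsilon>0$, and let $p$ be large. There is a compact convex $\Theta$ with $0$ and $\theta^*$ in its interior such that:
\begin{enumerate}[label=(\roman*)]
\item $1-\alpha\ge e^{-p(D(\tanh b)+\epsilon)}$, and (\ref{large}) holds for all $m\ge e^{p(D(\tanh b)+2\epsilon)}$;
\item for every $m$ and every schedule (\ref{anneal}) with $\sum_t\eta_t^2$ small enough, the iterates started at $0$ never enter $\partial\Theta_t$, with probability tending to $1$ as $n\to\infty$.
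\end{enumerate}
\end{theorem}

Hence, at small learning rates, the least $m$ for which some $\Theta$ satisfies both (\ref{large}) and $\limsup_n\PP(\cG)>0$ is
\[
m=\exp\Big\{p\Big(\log\cosh b-\frac b2\tanh b+o(1)\Big)\Big\}.
\]
By comparison, the relaxation time at both $\theta_0$ and $\theta^*$ is $p$.

One might hope that (\ref{claim}) survives when $\cG$ is rare. It does not. We use the example of \cite{jww} unchanged: $x\in\{0,1\}^2$, random-scan Gibbs sampling, and
\begin{equation}\label{ex}
\phi(x)=(x_1,x_1x_2,x_2),\quad \theta^*=(\tfrac12,1,\tfrac12),\quad \Theta=\big\{(\theta^{(1)})^2+\tfrac12(\theta^{(2)})^2+(\theta^{(3)})^2\le M^2\big\}.
\end{equation}
This $\Theta$ is their Frobenius ball, and $\theta^*$ is interior when $M>1$.

\begin{theorem}\label{false}
In (\ref{ex}), fix any $M>1$, any finite $m\ge1$ and any schedule (\ref{anneal}). There are $c_*>0$ and a nonempty open set of starting points in $\Theta$ from which the frozen algorithm satisfies, for all large $n$,
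\[
\PP(\cG)>0\qquad\text{and}\qquad\PP(\delta_n\ge c_*\mid\cG)\ge1-12e^{-n}.
\]
\end{theorem}

All hypotheses of Theorem 2.1 of \cite{jww} hold here once $m$ is large, and that theorem does not restrict $\theta_0$. It is therefore false as stated. Its proof assumes that a typical sample stays typical given $\cG$. That step is valid under the extra hypothesis $\liminf_n\PP(\cG)>0$, and Corollary \ref{cor} shows what this hypothesis costs.

Theorem \ref{main} concerns $\pm1$ coding and the start $\theta_0=0$, and we make no claim about centered machines or other starts. Nor does it say that projected or unconstrained CD is inconsistent. For the projected algorithm of \cite{jwjw}, and the full-batch one of \cite{ghg}, it says that under \ref{H1}--\ref{H3} the projection must actually be used unless $\Theta$ contains a slow model.

\section{Drift of CD Gradient for Product Data}
For a law $q$ write $F_q(\theta)=\E_q\phi-\E_{qK_\theta^m}\phi$. The conditional mean of $g_t$ is $F_\nu(\theta_t)$. We start from an identity. When $q'=qK_\theta^m$, its last bracket is the contrastive divergence objective of \cite{hinton}.

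\begin{lemma}\label{identity}
For all $\theta,\theta'$ and all laws $q,q'$,
\begin{equation}\label{id}
(\theta-\theta')\cdot(\E_q\phi-\E_{q'}\phi)=\big[\KL(q\|p_{\theta'})-\KL(q'\|p_{\theta'})\big]-\big[\KL(q\|p_\theta)-\KL(q'\|p_\theta)\big].
\end{equation}
In particular
\begin{equation}\label{inward}
(\theta-\theta')\cdot F_{p_{\theta'}}(\theta)<0\qquad\text{for }\theta\ne\theta'.
\end{equation}
Both statements also hold for $\{0,1\}$ units.
\end{lemma}
\begin{proof}
We have $\KL(q\|p_{\theta'})-\KL(q\|p_\theta)=(\theta-\theta')\cdot\E_q\phi-\Lambda(\theta)+\Lambda(\theta')$. Subtracting the same equation for $q'$ gives (\ref{id}). Now take $q=p_{\theta'}$ and $q'=qK_\theta^m$. The second bracket is nonnegative by data processing. The first is $-\KL(q'\|q)$, which is negative because $p_\theta$ is the only invariant law of $K_\theta^m$.
\end{proof}

In Sections 3--6 the constants in $O(\cdot)$ depend only on $b$ and $\epsilon$, unless a subscript says otherwise. Since \ref{H2} gives $p\ge1/\kappa$, we may take $p$ as large as we wish. Let $\pi$ be the product law with mean $\mu$, and set
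\[
w=\artanh\mu,\qquad B=w\cdot\mu,\qquad U=\frac{ww^T-\mathrm{diag}(w_i^2)}B,\qquad u_z=((1-z)w,\,zU),
\]
with functions applied coordinatewise. By \ref{H1}, $|w_i|\le b$ and $2\epsilon p\le B\le bp$. Also $\|U\|_F\le\|w\|^2/B\le b/\tanh b\le b+1$.

The parameter $u_0$ gives $\pi$ itself and lies at distance of order $\sqrt p$ from the origin. The parameter $u:=u_1$ is a Mattis model \cite{mattis} with no field, and it lies at distance $O(1)$. The next lemma says that $u$ fits $\pi$ almost as well as $u_0$ does. Its proof is in the Appendix.

\begin{lemma}\label{comparator}
Assume \ref{H1} and let $z\in[-1,1]$. Then $\KL(\pi\|p_{u_z})=O(\log p)$, and for all $\theta$ and $m$,
\[
\KL(\pi\|p_{u_z})-\KL(\pi K_\theta^m\|p_{u_z})\le O(kp^{-1/2}\log p).
\]
\end{lemma}

In contrast, the Gibbs chain loses relative entropy at a constant rate per transition unless $\mu$ nearly solves the mean-field equation of $\theta$. Put
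\[
r(\theta)=p^{-1/2}\|\mu-\tanh(h+J\mu)\|.
\]

\begin{lemma}\label{dissipation}
There is $c=c(b)\in(0,1)$ with the following property. Let $0<\rho\le1$ and $p\ge p_0(b,\rho)$. If $\|J\|_F\le3b+5$ and $r(\theta)\ge\rho$, then for all $m$,
\[
\KL(\pi\|p_\theta)-\KL(\pi K_\theta^m\|p_\theta)\ge c\rho^4k .
\]
\end{lemma}
\begin{proof}
Let $K_{\theta,i}$ redraw site $i$. For any law $q$, the chain rule and Pinsker's inequality give
\[
\KL(q\|p_\theta)-\KL(qK_{\theta,i}\|p_\theta)=\KL(q\|qK_{\theta,i})\ge\tfrac12\big(\E_q[x_i-\tanh(h+Jx)_i]\big)^2 .
\]
Let $X_j$ be the chain started from $\pi$, and let $v_j=\E[X_j-\tanh(h+JX_j)]$. By convexity of $\KL$, the transition from time $j$ lowers the relative entropy by at least $\|v_j\|^2/(2p)$.

We have $\|X_j-X_0\|\le2\sqrt j$ and $\E\|J(X_0-\mu)\|\le\|J\|_F$. With $C_1=6b+12$ it follows that
\[
\|v_j\|\ge\rho\sqrt p-C_1(\sqrt j+1).
\]
The right side is at least $\rho\sqrt p/2$ if $\sqrt p\ge4C_1/\rho$ and $j\le\rho^2p/(16C_1^2)$. So at least $k\rho^2/(16C_1^2)$ of the $m$ transitions lower the relative entropy by $\rho^2/8$ each, and none raises it. Take $c=1/(128C_1^2)$.
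\end{proof}

The three lemmas together show that, for $\|J\|_F\le3b+5$, any $h$, any $z\in[-1,1]$ and large $p$,
\begin{equation}\label{proddrift}
(\theta-u_z)\cdot F_\pi(\theta)\le k\big[O(p^{-1/2}\log p)-c\rho^4\,\I(r(\theta)\ge\rho)\big].
\end{equation}

\section{Drift of CD Gradient under $\Px$}
We now replace $\pi$ by the empirical law $\nu$. The two laws can be far apart, but matrices of bounded Frobenius norm see little of the difference. We work in the ball
\[
\cB=\{\theta:\|\theta-u\|^2\le\|u\|^2+1\}.
\]
On $\cB$ we have $\|\theta-u\|\le b+2$, $\|\theta\|\le2b+3$ and $\|J\|_F\le3b+5$. The following coupling is constructed in the Appendix.

\begin{lemma}\label{coupling}
Assume \ref{H1} and \ref{H2}. Let $\theta\in\cB$, let $f=(\theta-u)\cdot\phi$, and let $S\ge1$ be an integer. The Gibbs chains $X_j$ and $X_j'$ started from $\nu$ and $\pi$ can be coupled so that
\[
\E|\Psi(X_j)-\Psi(X_j')|=O_S(\sqrt\kappa\,p)\qquad\text{for }j\le Sp\text{ and }\Psi\in\{\theta\cdot\phi,\ f,\ p(K_\theta f-f)\}.
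\]
Moreover $X_{Sp}$ and $X'_{Sp}$ differ in an expected fraction at most $e^{-S}+O_S(\sqrt\kappa)$ of the sites.
\end{lemma}

The coupling lasts only for a bounded number of sweeps. After that we use monotonicity of relative entropy, and this makes the drift bound uniform in $m$.

\begin{lemma}\label{drift}
Let $0<\rho\le1$ and $\gamma>0$. Assume \ref{H1} and \ref{H2}, with $\kappa$ small in terms of $b,\epsilon,\rho,\gamma$. Then for all $\theta\in\cB$ and $1\le m\le\infty$,
\[
(\theta-u)\cdot F_\nu(\theta)\le k\big[\gamma-c\rho^4\,\I(r(\theta)\ge\rho)\big].
\]
\end{lemma}
\begin{proof}
Let $H_2$ be the binary entropy function. Choose an integer $S\ge2$ with $H_2(2e^{-S})\le\gamma/2$.

Suppose first that $m\le Sp$, so that $m\le Sk$. We have $(\theta-u)\cdot F_\nu(\theta)=-\sum_{j<m}\E(K_\theta f-f)(X_j)$, and the same holds for $\pi$ with $X'_j$. By Lemma \ref{coupling} the two sums differ by $O_S(\sqrt\kappa\,k)$. Now apply (\ref{proddrift}) with $z=1$.

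Suppose next that $m>Sp$, so that $k=p$. Lemma \ref{coupling} at $j=0$ gives $\E_\nu f=\E_\pi f+O_S(\sqrt\kappa\,p)$. Apply (\ref{id}) with $\theta'=u$, $q=\pi$ and $q'=\nu K_\theta^m$, and drop the term $-\KL(q'\|p_u)$. By data processing,
\begin{equation}\label{long}
(\theta-u)\cdot F_\nu(\theta)\le\KL(\pi\|p_u)-\KL(\pi\|p_\theta)+\KL(\nu K_\theta^{Sp}\|p_\theta)+O_S(\sqrt\kappa\,p).
\end{equation}
The state $X'_{Sp}$ is determined by $X_{Sp}$ and the set of sites where they differ. For small $\kappa$ this set has entropy at most $pH_2(2e^{-S})\le\gamma p/2$, by subadditivity and concavity. Since $\KL(q\|p_\theta)=\Lambda(\theta)-\E_q[\theta\cdot\phi]-\mathrm{Ent}(q)$, where $\mathrm{Ent}$ is Shannon entropy, we get
\[
\KL(\nu K_\theta^{Sp}\|p_\theta)\le\KL(\pi K_\theta^{Sp}\|p_\theta)+\gamma p/2+O_S(\sqrt\kappa\,p).
\]
Insert this in (\ref{long}). Then use $\KL(\pi\|p_u)=O(\log p)$, and Lemma \ref{dissipation} with $Sp$ in place of $m$.
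\end{proof}

\section{Super-martingale Bound under $\Px$}
As in \cite{jww}, we convert a drift inequality for a squared distance into a bound on weighted occupation time. Here the distance is measured from $u$ and not from the maximum likelihood estimate. Comparison with a point that need not be optimal is a standard device in online learning \cite{zinkevich}.

\begin{lemma}\label{occupation}
Let $0<\rho\le1$ and $T\ge1$. Assume \ref{H1}--\ref{H3}, with $\kappa$ small in terms of $b,\epsilon,\rho,T$. With $\Px$-probability at least $1-e^{-n}$, we have $\theta_t\in\cB$ whenever $s_t\le T$, and
\[
k\sum_{t:\,s_t\le T}\eta_t\,\I(r(\theta_t)\ge\rho)\le\frac{(b+2)^2}{2c\rho^4}.
\]
\end{lemma}
\begin{proof}
Take $\gamma=1/(8(T+1))$ in Lemma \ref{drift}, and also require $128(b+2)^2\kappa(T+1)\le1$. Since $k\eta_t\le\kappa$, we have $k\sum_{t:s_t\le T}\eta_t\le T+1$. Changing at most $k$ spins changes at most $pk$ coordinates of $\phi$. So each summand of $g_t$ has norm at most $2\sqrt{pk}$, and $\eta_t^2\|g_t\|^2\le4\kappa k\eta_t$.

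Consider the martingale
\[
Y_t=\sum_{j<t}2\eta_j(\theta_j-u)\cdot(g_j-F_\nu(\theta_j))\,\I(\theta_j\in\cB,\ s_j\le T).
\]
Its $j$th increment is a sum of $n$ conditionally independent centered terms. Before centering, each is at most $4\eta_j(b+2)\sqrt{pk}/n$ in absolute value. By Hoeffding's lemma,
\[
\exp\Big(4nY_t-128n(b+2)^2\kappa\sum_{j<t,\ s_j\le T}k\eta_j\Big)
\]
is a super-martingale. It is at least $e^n$ when $Y_t\ge1/2$. By the maximal inequality, $Y_t<1/2$ for all $t$ with probability at least $1-e^{-n}$.

On this event, suppose $s_t\le T$ and $\theta_0,\dots,\theta_t\in\cB$. Expanding the squares and using Lemma \ref{drift} gives
\[
\|\theta_{t+1}-u\|^2+2c\rho^4k\sum_{j\le t}\eta_j\I(r(\theta_j)\ge\rho)\le\|u\|^2+\tfrac12+(2\gamma+4\kappa)(T+1)\le\|u\|^2+1 .
\]
So $\theta_{t+1}\in\cB$, and both claims follow by induction.
\end{proof}

\section{Slow Mixing at $\theta_t$}
It remains to show that an iterate with small $r(\theta_t)$ is slow. Such an iterate has a large partition function. On the other hand, the form of the CD update prevents any configuration orthogonal to $\mu$ from gaining much weight. These configurations therefore form a bottleneck.

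\begin{lemma}\label{bottleneck}
There is $\rho=\rho(b,\epsilon)\in(0,1]$ with the following property. Let $T\ge1$, and assume \ref{H1}--\ref{H3} with $\kappa$ small in terms of $b,\epsilon,T$. If $s_t\le T$, $\theta_t\in\cB$ and $r(\theta_t)<\rho$, then $\theta_t$ is slow.
\end{lemma}
\begin{proof}
Write $\theta=\theta_t=(h,J)$, and note that $\|h\|_1=O(\sqrt p)$.

We first bound $\Lambda(\theta)$ from below. Put $\ell=h+J\mu$, so that $\|\ell-w\|=O(\sqrt p)$. Since $|w_i|\le b$,
\[
|\ell_i-w_i|\le\cosh^2(b+1)\,|\tanh\ell_i-\mu_i|\,(1+|\ell_i-w_i|).
\]
The Cauchy--Schwarz inequality gives $\|\ell-w\|_1=O(\rho p)$. Then $\KL(\pi\|p_\theta)\ge0$ yields
\begin{equation}\label{partition}
\Lambda(\theta)-p\log2\ \ge\ \tfrac12\mu\cdot\ell+\tfrac12h\cdot\mu-\sum_iI(\mu_i)\ \ge\ \cD(\mu)-O(\rho p+\sqrt p).
\end{equation}

Next let $\cE=\{v\in\{\pm1\}^p:|\mu\cdot v|\le2\}$, and take $v\in\cE$. If $x$ and $y$ differ in at most $k$ sites, then
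\[
v^T(xx^T-yy^T)v=(v\cdot x)^2-(v\cdot y)^2\le2(v\cdot x)\,v\cdot(x-y)\le4k|v\cdot x|.
\]
Moreover $\E_\nu(v\cdot x)^2=(\mu\cdot v)^2+v^T\Sigma v\le\kappa p^2$. The coupling part of $g_j$ is an average of such matrices $xx^T-yy^T$, with $x$ running over the sample. Summing over the updates gives $v^TJv\le4T\sqrt\kappa\,p$, whatever the Gibbs chains did. Together with (\ref{partition}), this shows
\[
p_\theta(\cE)\le\exp\big(-\cD(\mu)+O(\rho+T\sqrt\kappa)\,p\big)\le e^{-\cD(\mu)+\epsilon p/3}.
\]
For the last step we choose $\rho$ in terms of $b$ and $\epsilon$ only, and then choose $\kappa$.

Finally, let $G(x)=\mu\cdot x$. Let $A$ consist of the states with $G>0$, together with one state from each pair $\pm x$ with $G=0$. Then $A^c=-A$. As $p_\theta(-x)=e^{-2h\cdot x}p_\theta(x)$, both $A$ and $A^c$ have probability at least $e^{-O(\sqrt p)}$. In particular $p_\theta(\cE)\le p_\theta(A)/2$, so $\E_\theta[G\mid A]\ge1$, while $\E_\theta[G\mid A^c]\le0$. Hence
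\[
\Cov_\theta(G,\I_A)\ge p_\theta(A)p_\theta(A^c)\ge e^{-O(\sqrt p)}.
\]
A Gibbs transition between $A$ and $A^c$ must start in $\cE$. So the stationary chain changes sides within $j$ steps with probability at most $j\,p_\theta(\cE)$. Take $j=\lceil e^{\cD(\mu)-2\epsilon p/3}\rceil$. Since $|G|\le p$,
\[
p\,\alpha_1(\theta)^j\ge\Cov_\theta(K_\theta^jG,\I_A)\ge\Cov_\theta(G,\I_A)-p\,j\,p_\theta(\cE)\ge e^{-O(\sqrt p)}.
\]
Therefore $1-\alpha_1(\theta)\le-\log\alpha_1(\theta)=O(\sqrt p)/j\le e^{-\cD(\mu)+\epsilon p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\rho$ from Lemma \ref{bottleneck}, set $T_0=(b+2)^2/(2c\rho^4)$, and apply Lemma \ref{occupation}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose $1-\alpha\le e^{-\cD(\mu^*)+\epsilon p}$. Expanding $\chi^2(p_{\theta^*}\|p_\theta)$ at $\theta^*$ gives $L\ge\sqrt\lambda$. Also $\lambda\le1$, because the statistics are bounded by $1$. So (\ref{large}) implies $1-m(1-\alpha)\le\alpha^m<d^{-1/2}\le\frac12$, which gives (i).

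Suppose instead $1-\alpha>e^{-\cD(\mu^*)+\epsilon p}$. The sample space is finite. So outside an event of probability $e^{-\Omega(n)}$, the sample satisfies \ref{H1}, \ref{H2} and $1-\alpha>e^{-\cD(\mu)+\epsilon p}$. Then no point of $\Theta$ is slow. The frozen iterates stay in $\Theta$. Theorem \ref{main}, applied with steps $\tilde\eta_t$ and $T=T_0$, therefore gives $k\sum_t\tilde\eta_t\le T_0$ and $\sup_t\|\theta_t\|\le2b+3$, with probability at least $1-e^{-n}$. Since $\sum_t\eta_t=\infty$, this is (ii).
\end{proof}

\section{Sharpness of the Exponent}
For i.i.d.\ spins the mean path stays in the Curie--Weiss plane
\[
\theta[h,\beta]=\big(h\mathbf1,\ \tfrac\beta p(\mathbf1\mathbf1^T-\mathrm{Id})\big),\qquad h,\beta\in\mathbb R .
\]
We show that its inverse temperature hardly exceeds $\beta_*=b/\tanh b$. We may assume $\epsilon\le1$. Put $\beta_1=\beta_*+\epsilon$ and
\[
\Theta_0=\big\{\theta[h,\beta]:\ \beta\le\beta_1,\ \|\theta[h,\beta]-\theta^*\|\le\|\theta^*\|\big\}.
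\]
On this compact convex set, $0\le h\le2b$ and $|\beta|=O(\sqrt p)$.

We need two lemmas, both proved in the Appendix. The first is a version, uniform in the field, of the classical fact that the Curie--Weiss gap is governed by the free energy barrier. See \cite{dlp} for much finer results at zero field.

\begin{lemma}\label{cw}
On $\Theta_0$ we have $1-\alpha(\theta)\ge\exp\{-p(D(\tanh b)+\epsilon/2)-O(\sqrt p)\}$.
\end{lemma}

\begin{lemma}\label{confine}
Fix a Boltzmann Machine in either coding, and fix $m$, $\theta'$ and $R>0$. There is $v_0>0$ with the following property. Let $3R/4\le R_0<R_1<R$. Suppose $\|\nu-p_{\theta'}\|_1\le v_0$ and $\|\theta_0-\theta'\|\le R_0$, and suppose the possibly history-dependent steps satisfy $\sum_t\eta_t^2\le v_0$. Then
\[
\Px\big(\sup\nolimits_t\|\theta_t-\theta'\|>R_1\big)\le C(d,R,R_0,R_1)/n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sharp}]
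Let $\Theta$ be the closed $1/p$-neighborhood of $\Theta_0$ in $\mathbb R^d$.

(i) Moving $\theta$ by $1/p$ changes $\theta\cdot\phi$ by at most $1$. This changes all probabilities, and all edge weights $p_\theta(x)K_\theta(x,x')$ with $x\ne x'$, by a factor at most $e^2$. So the gap changes by a factor at most $e^4$, and Lemma \ref{cw} gives the bound on $1-\alpha$.

On $\Theta$ we have $\|\theta\|=O(\sqrt p)$, so every state has probability at least $e^{-O(p^{3/2})}$. The covariance of $\phi$ under the uniform law is the identity, and hence $\lambda\ge e^{-O(p^{3/2})}$. The function defining $L$ is the Euclidean norm of $(p_{\theta^*}-p_\theta)/\sqrt{p_\theta}$, and hence $L\le e^{O(p^{3/2})}$. For $m$ as in (i) we have $\alpha^m\le\exp(-e^{\epsilon p})$, so (\ref{large}) holds.

(ii) Let $\pi=p_{\theta^*}$, and let $\vartheta(\tau)$ solve $\dot\vartheta=F_\pi(\vartheta)$ with $\vartheta(0)=0$. By permutation symmetry it stays in the Curie--Weiss plane. By (\ref{inward}) its distance to $\theta^*$ decreases to $0$.

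We claim that it stays in $\Theta_0$. Take $\theta=\theta[h,\beta_1]\in\Theta_0$, and use Section 3 with $\mu=(\tanh b)\mathbf1$. Then \ref{H1} holds with $D(\tanh b)$ in place of $\epsilon$, and $u_z=\theta[(1-z)b,z\beta_*]$. Since $h\ge0$,
\[
r(\theta)\ge\tanh\big((1-1/p)\beta_1\tanh b\big)-\tanh b,
\]
which is bounded away from $0$ for large $p$. Also $\|J\|_F\le\beta_1\le b+2$. Choose $z=1-h/b\in[-1,1]$. Then $\theta-u_z=\theta[0,\beta_1-z\beta_*]$ points in the direction of increasing $\beta$. By (\ref{proddrift}), $(\theta-u_z)\cdot F_\pi(\theta)<0$ for large $p$ and all $m$. So $\beta$ decreases at $\theta$, which proves the claim.

Now fix $p$ and $m$, and consider the unfrozen iterates. Choose $\bar\tau$ with $\|\vartheta(\bar\tau)-\theta^*\|\le1/(8p)$. Put $\tau_t=\sum_{j<t}\eta_j$, and let $t_1$ be the first $t$ with $\tau_t\ge\bar\tau$. Let $N_t=\sum_{j<t}\eta_j(g_j-F_\nu(\theta_j))$. The field $F_\pi$ is bounded and Lipschitz, and $\|F_\nu-F_\pi\|\le2\sqrt d\,\|\nu-\pi\|_1$. If $\sum_t\eta_t^2\le1$, the discrete Gronwall inequality gives
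\[
\max_{t\le t_1}\|\theta_t-\vartheta(\tau_t)\|\le C(b,p,m)\Big(\sup_t\|N_t\|+\|\nu-\pi\|_1+\sum_t\eta_t^2\Big).
\]
The first two terms tend to $0$ in probability as $n\to\infty$, by Doob's inequality and the law of large numbers. So if $\sum_t\eta_t^2$ is small, the maximum is at most $1/(8p)$ with probability tending to $1$.

From time $t_1$ on, apply Lemma \ref{confine} with $\theta'=\theta^*$ and $R=1/(2p)$. With probability tending to $1$, all iterates lie within $1/(2p)$ of $\Theta_0$. Their distance to $\partial\Theta$ is then at least $1/(2p)$, which exceeds $2\eta_t\sqrt d$ when $\sum_t\eta_t^2$ is small. In particular no update is frozen.
\end{proof}

\section{Example: Conditional Inconsistency for a $2\times2$ Machine}
We prove Theorem \ref{false}. The idea is to start near a boundary point at which typical data push the iterates outwards. Then $\cG$ occurs mainly when the sample is atypical, and on such a sample CD converges to a wrong parameter. Write $p_*=p_{\theta^*}$. Direct computation gives $0.085<p_*(00)<0.086$ and $p_*(11)>0.632$.

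\begin{proof}[Proof of Theorem \ref{false}]
\emph{Step 1: outward drift.} Let $\theta^\circ=M\sqrt{2/5}\,(1,-1,1)\in\partial\Theta$. An outward normal there is $\xi=(1,-\frac12,1)$. It has $\|\xi\|=3/2$ and $\xi\cdot\phi=1-\I_{00}+\frac12\I_{11}$.

At $\theta^\circ$, a unit whose neighbor equals $1$ is redrawn as a fair coin. So $qK_{\theta^\circ}(11)\le(1+q(11))/4$ for any law $q$. By induction, $p_*K^m_{\theta^\circ}(11)\le(1+p_*(11))/4$ for all $m\ge1$. Hence
\[
\xi\cdot F_{p_*}(\theta^\circ)\ge-p_*(00)+\frac{3p_*(11)-1}8>0.02 .
\]
By continuity there is $r_0>0$ such that $\xi\cdot F_\nu(\theta)\ge0.01$ whenever $\|\theta-\theta^\circ\|\le r_0$ and $\|\nu-p_*\|_1\le r_0$. Put $z_0=r_0/600$.

\emph{Step 2: the starting points.} The ellipsoid $\Theta$ contains a ball, with center $\theta'$ and radius $R$ say, that touches $\partial\Theta$ at $\theta^\circ$. Let $v_0$ be given by Lemma \ref{confine}. For $0<\sigma\le z_0$, take $\theta_0$ in the nonempty open set
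\[
\{\theta:\ \|\theta-\theta^\circ\|<\sigma,\ \|\theta-\theta'\|<R\}.
\]
The algorithm is frozen before the first time $t_\sigma$ with $2\sqrt3\,\eta_t<\sigma$. Hence $\sum_t\tilde\eta_t^2\le V:=\sum_{t\ge t_\sigma}\eta_t^2$. As $\sigma\to0$ we have $t_\sigma\to\infty$ and $V\to0$. Fix $\sigma$ so that $V\le\min(v_0,z_0^2/6)$.

\emph{Step 3: typical samples get stuck.} Let $N_t=\sum_{j<t}\tilde\eta_j(g_j-F_\nu(\theta_j))$ and $\tau_t=\sum_{j<t}\tilde\eta_j$. The maximal Azuma--Hoeffding inequality, applied to each coordinate, gives
\[
\Px\big(\sup\nolimits_t\|N_t\|>z_0\big)\le6e^{-2nz_0^2/(3V)}\le6e^{-4n}.
\]
Suppose $\sup_t\|N_t\|\le z_0$ and $\|\nu-p_*\|_1\le r_0$. If $\theta_0,\dots,\theta_{t-1}$ lie within $r_0$ of $\theta^\circ$, then $\theta_t\in\Theta$ implies
\[
0\ge\xi\cdot(\theta_t-\theta^\circ)\ge0.01\,\tau_t-3z_0 .
\]
So $\tau_t\le300z_0$. Since $\|F_\nu\|\le\sqrt3$, we also get $\|\theta_t-\theta^\circ\|\le2z_0+\sqrt3\,\tau_t\le r_0$. By induction $\tau_t$ is bounded, so $\cG$ fails. Thus
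\begin{equation}\label{upper}
\PP(\cG,\ \|\nu-p_*\|_1\le r_0)\le6e^{-4n}.
\end{equation}

\emph{Step 4: some samples do not get stuck.} For large $n$ there is a sample $\mathbf x$ with $\|\nu-p_{\theta'}\|_1\le v_0$. It has probability at least $0.085^n\ge e^{-3n}$. Apply Lemma \ref{confine} with steps $\tilde\eta_t$, with $R_0=\max(3R/4,\|\theta_0-\theta'\|)$, and with any $R_1\in(R_0,R)$. With $\Px$-probability at least $1/2$, all iterates stay at distance at least $R-R_1$ from $\partial\Theta$. Then $\cG$ holds, because $\eta_t\to0$. So $\PP(\cG)\ge\frac12e^{-3n}$, and (\ref{upper}) gives
\begin{equation}\label{atypical}
\PP(\|\nu-p_*\|_1>r_0\mid\cG)\ge1-12e^{-n}.
\end{equation}

\emph{Step 5: the limit on $\cG$.} On $\cG$ we have $\tau_t\to\infty$. The martingale $N_t$ is bounded in $L^2$, so it converges almost surely.

Suppose $\nu$ does not have full support. Pick a state $x$ outside the support but adjacent to it. Its indicator has the form $\xi'\cdot\phi+\text{const}$, so $\xi'\cdot F_\nu(\theta)=-\nu K_\theta^m(x)$. This is bounded above by a negative constant on $\Theta$. On $\cG$ it would force $\xi'\cdot\theta_t\to-\infty$, which is impossible. So $\Px(\cG)=0$.

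Otherwise $\nu=p_{\hat\theta}$ for some $\hat\theta\in\mathbb R^3$, because the model is saturated. Then $W_t=\|\theta_t-\hat\theta\|^2$ satisfies
\[
\E^{\mathbf x}[W_{t+1}\mid\theta_0,\dots,\theta_t]\le W_t-2\tilde\eta_ta(\theta_t)+3\eta_t^2,\qquad a(\theta)=-(\theta-\hat\theta)\cdot F_\nu(\theta).
\]
The function $a$ is continuous, and by (\ref{inward}) it is positive away from $\hat\theta$. By the almost super-martingale convergence theorem \cite{rs}, $W_t$ converges and $\sum_t\tilde\eta_ta(\theta_t)<\infty$ almost surely. On $\cG$ the limit of $W_t$ must therefore be $0$. So $\theta_t\to\hat\theta$ and $\delta_n=\|\hat\theta-\theta^*\|$.

By continuity of $\theta\mapsto p_\theta$, there is $c_*>0$ such that $\|p_{\hat\theta}-p_*\|_1>r_0$ implies $\|\hat\theta-\theta^*\|\ge c_*$. Now (\ref{atypical}) completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{hinton} G. E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation} 14, 2002.
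\bibitem{jww} B. Jiang, T.-Y. Wu and W. H. Wong. Convergence of contrastive divergence with annealed learning rate in exponential family. arXiv:1605.06220, 2016.
\bibitem{jwjw} B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. \emph{Annals of Statistics} 46, 2018.
\bibitem{ghg} P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. \emph{NeurIPS}, 2024. arXiv:2510.13438.
\bibitem{bbds} D. Bachtis, G. Biroli, A. Decelle and B. Seoane. Cascade of phase transitions in the training of energy-based models. arXiv:2405.14689, 2024.
\bibitem{tcmf} T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-De-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031, 2026.
\bibitem{mm} G. Montavon and K.-R. M\"uller. Deep Boltzmann machines and the centering trick. In \emph{Neural Networks: Tricks of the Trade}, 2nd ed., Springer, 2012.
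\bibitem{mfw} J. Melchior, A. Fischer and L. Wiskott. How to center deep Boltzmann machines. \emph{Journal of Machine Learning Research} 17(99), 2016.
\bibitem{guide} G. E. Hinton. A practical guide to training restricted Boltzmann machines. In \emph{Neural Networks: Tricks of the Trade}, 2nd ed., Springer, 2012.
\bibitem{mattis} D. C. Mattis. Solvable spin systems with random interactions. \emph{Physics Letters A} 56, 1976.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem{dlp} J. Ding, E. Lubetzky and Y. Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. \emph{Communications in Mathematical Physics} 289, 2009.
\bibitem{rs} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
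\bibitem{sinclair} A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combinatorics, Probability and Computing} 1, 1992.
\end{thebibliography}}

\section{Appendix}
\subsection*{Proof of Lemma \ref{comparator}}
\begin{proof}
Let $\psi(x)=(w\cdot x-B)^2/(2B)\ge0$. Up to a constant, $u_z\cdot\phi(x)=w\cdot x+z\psi(x)$. So $p_{u_z}=\pi e^{z\psi}/Z_z$, where $Z_z=\E_\pi e^{z\psi}\le Z_1$. Writing $e^\psi$ as a Gaussian integral (the Hubbard--Stratonovich transform) gives
\[
Z_1=O(\sqrt B)\int_{\mathbb R}e^{Q(a)-Q(1)}\,da,\qquad Q(a)=\sum_i\log\cosh(aw_i)-\frac{Ba^2}2 .
\]
The function $Q$ is even. On $a>0$, the ratio $Q'(a)/a=\sum_iw_i\tanh(aw_i)/a-B$ is decreasing and vanishes at $a=1$. So $Q\le Q(1)$, and $Q(1)\ge Q(0)=0$. For $|a|\ge2b/\epsilon$ we have $Q(a)\le bp|a|-\epsilon pa^2\le-\epsilon pa^2/2$. The integral is therefore $O(1)$, and $Z_1=O(\sqrt p)$. Since $\E_\pi\psi\le\|w\|^2/(2B)=O(1)$,
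\[
\KL(\pi\|p_{u_z})=\log Z_z-z\E_\pi\psi=O(\log p).
\]
This also proves the second claim when $k\ge\sqrt p$.

Now let $k<\sqrt p$, so that $m=k$. Let $X\sim\pi$, and let $X'\sim q=\pi K_\theta^m$ be the end of the chain started at $X$. Then $|w\cdot(X'-X)|\le2bk$ and $\E|w\cdot X-B|\le b\sqrt p$. Therefore
\begin{align*}
\KL(\pi\|p_{u_z})-\KL(q\|p_{u_z})&=z\,\E[\psi(X')-\psi(X)]-\KL(q\|\pi)\\
&\le\frac{4b^2k\sqrt p+4b^2k^2}{2B}=O(k/\sqrt p).\qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Lemma \ref{coupling}}
\begin{proof}
Start the chains independently. At each step update the same site in both, using a common uniform variable. Put
\[
V_j=X_j-X_j',\qquad E_j=\tanh(h+JX_j)-\tanh(h+JX_j'),\qquad |v|_*^2=\|Jv\|^2+\|Uv\|^2 .
\]
Then $\|E_j\|\le|V_j|_*$ and $|v|_*=O(\|v\|)$. For the coordinate vectors $e_i$ we have $\sum_i|e_i|_*^2=\|J\|_F^2+\|U\|_F^2=O(1)$.

The vector $V_0$ has mean zero and covariance at most $\Sigma+\mathrm{Id}$, so $\E|V_0|_*^2=O(\kappa p)$. Given the past, $V_{j+1}$ has mean $(1-1/p)V_j+E_j/p$. It differs from $V_j$ by at most $4$, at one uniformly chosen site. Separating the conditional mean and variance gives
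\[
\E|V_{j+1}|_*^2\le(1+O(1/p))\,\E|V_j|_*^2+O(1/p).
\]
Since $\kappa p\ge1$, it follows that $\E|V_j|_*^2=O_S(\kappa p)$ for $j\le Sp$.

The function $f(x)=h\cdot x+\frac12x^T(J-U)x$ is affine in each coordinate. Hence
\[
p(K_\theta f-f)(x)=\big(\tanh(h+Jx)-x\big)\cdot\big(h+(J-U)x\big).
\]
On $\cB$ we have $\|h\|_1=O(\sqrt p)$ and $\|(J-U)x\|=O(\sqrt p)$. Also $x^TAx-x'^TAx'=(x+x')\cdot A(x-x')$ for any symmetric matrix $A$. So each of the three functions $\Psi$ satisfies
\[
|\Psi(x)-\Psi(x')|=O\big(\sqrt p\,(1+|x-x'|_*)\big),
\]
and the first claim follows.

Let $d_j$ be the expected fraction of sites at which $X_j$ and $X'_j$ differ. An update at site $i$ leaves a disagreement there with probability $|E_{j,i}|/2$. Hence
\[
d_{j+1}=\Big(1-\frac1p\Big)d_j+\frac{\E\|E_j\|_1}{2p^2}\le\Big(1-\frac1p\Big)d_j+\frac{O_S(\sqrt\kappa)}p ,
\]
which gives $d_{Sp}\le e^{-S}+O_S(\sqrt\kappa)$.
\end{proof}

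\subsection*{Proof of Lemma \ref{cw}}
\begin{proof}
Call the number of $+$ spins the level of a state. Let $P_j$ be the probability of level $j$ under $\theta=\theta[h,\beta]\in\Theta_0$. By Stirling's formula, up to a constant independent of $j$,
\[
\log P_j=p\,\Phi(2j/p-1)+O(\log p),\qquad\Phi(y)=hy+\beta y^2/2-I(y).
\]
Let $\Phi_1(y)=\beta_1y^2/2-I(y)$, with maximum $\Delta$ attained at $\pm y_1$. With $\beta_*$ in place of $\beta_1$, the maximum would be $D(\tanh b)$, attained at $\tanh b$. So $\Delta\le D(\tanh b)+\epsilon/2$.

On $[-y_1,y_1]$ we have $0\le\Phi_1\le\Delta$, and replacing $\Phi_1$ by $\Delta$ there gives a concave function on $[-1,1]$. Since $\Phi-\Phi_1$ is concave, some concave function lies between $\Phi$ and $\Phi+\Delta$. Consequently
\begin{equation}\label{levels}
P_iP_l\le\min(P_i,P_l)\le p^{O(1)}e^{p\Delta}P_j\qquad\text{for }i\le j\le l.
\end{equation}

We use the flow bound of \cite{sinclair}. Suppose mass $p_\theta(x)p_\theta(y)$ is routed from each $x$ to each $y$ along paths of length at most $p$. Then the inverse gap is at most $p$ times the largest ratio of the flow through an edge $(x',x'')$ to its weight $p_\theta(x')K_\theta(x',x'')$.

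Let $x$ and $y$ have levels $i\le l$, and flip only the sites where they differ. First make $l-i$ upward flips, and then alternate downward and upward flips. Choose each site uniformly among those eligible. If $i>l$, reverse the path from $y$ to $x$. Every edge used has an endpoint whose level lies between $i$ and $l$.

By permutation symmetry, all edges between levels $j$ and $j+1$ have equal weight and carry equal flow. By (\ref{levels}) their total flow is at most $p^{O(1)}e^{p\Delta}\max(P_j,P_{j+1})$. Since $|\beta|=O(\sqrt p)$, each single flip has probability at least $e^{-O(\sqrt p)}$. So their total weight is at least $e^{-O(\sqrt p)}\max(P_j,P_{j+1})$. The inverse gap is therefore at most $e^{p\Delta+O(\sqrt p)}$. Finally, $K_\theta$ is an average of orthogonal projections and has no negative eigenvalues, so this gap is $1-\alpha(\theta)$.
\end{proof}

\subsection*{Proof of Lemma \ref{confine}}
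\begin{proof}
Let $\mathcal A=\{\theta:R/2\le\|\theta-\theta'\|\le R\}$. By (\ref{inward}) and compactness there is $c_0>0$ such that $(\theta-\theta')\cdot F_\nu(\theta)\le-c_0$ on $\mathcal A$, provided $v_0\le1$ is small enough. Put
\[
W_t=\|\theta_t-\theta'\|^2,\qquad Y_t=\sum_{j<t}2\eta_j(\theta_j-\theta')\cdot(g_j-F_\nu(\theta_j))\,\I(\theta_j\in\mathcal A).
\]
We have $\|g_t\|\le2\sqrt d$ and $\eta_t\le\sqrt{v_0}$. So after shrinking $v_0$, two things hold. If $\theta_t\in\mathcal A$, then $W_{t+1}-W_t\le Y_{t+1}-Y_t$. If $\|\theta_t-\theta'\|<R/2$, then $W_{t+1}\le(3R/4)^2\le R_0^2$.

The $n$ chains are conditionally independent, so $\E^{\mathbf x}Y_t^2\le4R^2d/n$. By Doob's inequality, $\sup_t|Y_t|\le(R_1^2-R_0^2)/2$ except with probability at most $C(d,R,R_0,R_1)/n$. On that event, induction gives $W_t\le R_0^2+Y_t-\min_{j\le t}Y_j\le R_1^2$ for all $t$.
\end{proof}

\end{document}
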